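# MINIMAX TESTING OF INDEX SUFFICIENCY WHEN THE INDEX IS NONPARAMETRICALLY GENERATED

Claude

*Autonomous unpublished manuscript*

We determine the minimax separation rate for testing $\mathbf E[Y|X]=g(\lambda(X))$ when the link $g$ and the index $\lambda(X)=\mathbf E[D|X]$ are both unknown. The responses are bounded, and $X$ has an unknown density bounded above and away from zero on $[0,1]^d$, $d\ge2$. Both regressions are $\beta$-Hölder, and the link is $s$-Hölder with $s\ge\max\{1,\beta\}$. Except at one value of $(d,\beta,s)$, we show that the $\mathcal L_2$ rate is exactly
$$n^{-2\beta/(4\beta+d)}+\big\{n^{-\beta/(2\beta+d)}(\log n)^{-(\beta+d)/(2\beta+d)}\big\}^{s}.$$
Hence not knowing the index leaves the rate unchanged if and only if $s\ge1+d/(4\beta+d)$. For a binary outcome and treatment and $\beta\le1$, the case $s=1$ gives the optimal rate for testing instrument independence and monotonicity. It improves on the estimation rate by only a logarithmic factor. For an instrument with $K$ comparably likely values and $K^{1+\eta}\le n\le K^{3-\eta}$, the corresponding rate is $\sqrt{K/(n\log K)}$.

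## 1. INTRODUCTION

This paper asks how small a violation of the restriction
$$\mathbf E[Y|X]=g(\lambda(X))\ \text{ for some } g,\qquad \lambda(X)=\mathbf E[D|X], \tag{1}$$
can be detected from a random sample of $(X,D,Y)$. The restriction is called index sufficiency. It is implied by nonparametric sample selection models (Das, Newey, and Vella, 2003) and by the model behind local average and marginal treatment effects (Imbens and Angrist, 1994; Heckman and Vytlacil, 2005).

Song (2008) studied series estimators of $\mathbf E[\alpha(Y)|\lambda(X)]$ uniformly over spaces of conditioning functions $\lambda$. A main purpose was to justify tests in which an estimate replaces $\lambda$. In his Corollary 1L, the uniform error of that estimate enters with an exponent of at most one. This leaves open how much power is necessarily lost because the conditioning variable must be estimated.

We answer this question when $X$ has dimension $d\ge2$, the regressions are $\beta$-Hölder, and the link is $s$-Hölder with $s\ge\beta\vee1$. One parameter value is excluded (Assumption 2). If $\lambda$ is known, the separation rate is the classical $n^{-2\beta/(4\beta+d)}$. If it is unknown, the rate is
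$$\rho_n\triangleq n^{-2\beta/(4\beta+d)}+b_n^s,\qquad b_n\triangleq\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}. \tag{2}$$
The bounds match including the logarithm. The density of $X$ need not be smooth, and nothing is assumed about the distribution of $\lambda(X)$. In particular, nearly constant indices are allowed.

The two terms in (2) exchange order at $s^*\triangleq1+d/(4\beta+d)$, which lies strictly between one and two. The treatment effect model itself implies only that the link is Lipschitz, so it always falls on the unfavorable side. For example, with a binary outcome, $d=2$, and $\beta=1$, its optimal testing rate is $n^{-1/4}(\log n)^{-3/4}$, whereas the classical rate is $n^{-1/3}$.

Two constructions drive the results. The test estimates $g(\lambda(x))$ with bias of order $\rho_n$, although $\lambda(x)$ cannot be estimated that accurately. It does so by multiplying Taylor polynomials, one for each resolution of the first stage, whose degrees decrease geometrically with the resolution. The lower bound uses a link proportional to $v^s\cos(\tau\log v)$. With this link, the sign of the regression can be reversed on half of the cells of a partition without any test noticing.

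Tests of single-index restrictions with a parametric index include Fan and Li (1996) and Stute and Zhu (2005). For minimax rates under simple or parametric null hypotheses, see Ingster and Suslina (2003), Horowitz and Spokoiny (2001), and Guerre and Lavergne (2002). Regression on a nonparametrically generated covariate is analyzed by Mammen, Rothe, and Schienle (2012) and Escanciano, Jacho-Chávez, and Lewbel (2014), and recently by Wu, Bonvini, Kennedy, Brand, and Xie (2026). Tests of instrument validity are developed by Kitagawa (2015), Carr and Kitagawa (2021), Frandsen, Lefgren, and Leslie (2023), and Coulibaly, Hsu, Mourifié, and Wan (2024). To our knowledge, none of these papers determines a minimax separation rate for (1) or for instrument validity.

Several of our tools come from earlier work. Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011) obtained logarithmic gains for nonsmooth functionals by unbiased estimation of approximating polynomials, with lower bounds from nearly indistinguishable mixtures. Juditsky and Nemirovski (2002) showed that shape restrictions can be almost as hard to test as functions are to estimate. Our first-order correction is the usual one (Newey, 1994), and the higher-order terms are in the spirit of Robins, Li, Tchetgen, and van der Vaart (2008).

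Section 2 gives definitions and examples. Section 3 constructs the test and states the results, and Section 4 lists what remains open. All proofs are in the Appendix.

## 2. DEFINITIONS AND EXAMPLES

### 2.1. Definitions

Let $(X_i,D_i,Y_i)_{i=1}^n$ be i.i.d. with law $\mathbf P$, and put
$$\lambda(x)\triangleq\mathbf E[D|X=x],\qquad m(x)\triangleq\mathbf E[Y|X=x].$$
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $\mathcal L_2(\mathbf P_X)$ norm. Let $r=\lceil\beta\rceil-1$. The ball $C^\beta(M)$ consists of the functions whose derivatives up to order $r$ are bounded by $M$ and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant $M$. Thus $C^1(M)$ is a Lipschitz ball. Fix $M\ge1$, and let $\mathcal G$ be the ball $C^s(M)$ on $[0,1]$.

**Assumption 1.**

(a) $X$ has a density $f$ on $[0,1]^d$ with $1/M\le f\le M$.

(b) $D,Y\in[0,1]$ and $\lambda,m\in C^\beta(M)$.

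**Assumption 2.** $d\ge2$, $\beta>0$, $s\ge\beta\vee1$, and $(d,\beta,s)\ne(2,s_0,s_0)$, where $s_0=(1+\sqrt{17})/4$.

The condition $s\ge\beta\vee1$ makes $g\circ\lambda$ as smooth as $m$ for every $g\in\mathcal G$. The excluded point is the only one in this range at which both terms of (2) have the same exponent as the rate $n^{-s/(2s+1)}$ for estimating the link.

We use two measures of the violation of (1):
$$\Delta(\mathbf P)\triangleq\inf_{g\in\mathcal G}\|m-g\circ\lambda\|_2,\qquad \Delta_0(\mathbf P)\triangleq\big\|\mathbf E[Y|X]-\mathbf E[Y|\lambda(X)]\big\|_2 .$$
The second is the distance to all measurable links, so $\Delta_0\le\Delta$. The null hypothesis is $\Delta(\mathbf P)=0$. Define
$$\mathcal R_n(r)\triangleq\inf_\phi\Big\{\sup_{\Delta(\mathbf P)=0}\mathbf E\phi+\sup_{\Delta(\mathbf P)\ge r}\mathbf E(1-\phi)\Big\}, \tag{3}$$
where $\phi$ ranges over possibly randomized tests and $\mathbf P$ over laws satisfying Assumption 1. We call $r_n$ *the separation rate* if, for every $\varepsilon\in(0,1)$, there are $c,C>0$ such that
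$$\limsup_n\mathcal R_n(Cr_n)\le\varepsilon\qquad\text{and}\qquad\liminf_n\mathcal R_n(cr_n)\ge1-\varepsilon .$$

### 2.2. Examples

*2.2.1. Sample Selection.* Suppose that $Y=DY^*$ and $D=1\{U\le\lambda(X)\}$. Here $Y^*\in[0,1]$, $U$ is uniform on $[0,1]$, and $(Y^*,U)$ is independent of $X$. Then (1) holds with $g(v)=\int_0^v\mathbf E[Y^*|U=u]\,du$. This link is always Lipschitz. Any further smoothness is an additional assumption on the unobservables.

*2.2.2. Instrument Validity.* Let $Y$ and $D$ be binary, and consider the model
$$Y=Y_D,\qquad D=1\{U\le\lambda(X)\},\qquad (Y_0,Y_1,U)\perp X,\qquad U\sim\text{Uniform}[0,1]. \tag{4}$$
By Vytlacil (2002), it is equivalent to the independence and monotonicity conditions of Imbens and Angrist (1994).

Put $m_t(x)\triangleq\mathbf P\{Y=1,D=t|X=x\}$. Let $\mathcal G_1$ and $\mathcal G_0$ consist of the members of $\mathcal G$ of the forms $\int_0^v\vartheta(u)du$ and $\int_v^1\vartheta(u)du$, respectively, with $0\le\vartheta\le1$. Define
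$$\Delta_{\rm IV}(\mathbf P)^2\triangleq\sum_{t=0,1}\ \inf_{g\in\mathcal G_t}\|m_t-g\circ\lambda\|_2^2 .$$

The function $\vartheta$ plays the role of the marginal response $\mathbf E[Y_t|U=\cdot\,]$, and $(\lambda,m_0,m_1)$ determines the law of $(D,Y)$ given $X$. So when $s=1$, $\Delta_{\rm IV}(\mathbf P)=0$ if and only if $\mathbf P$ can be generated by (4). When $s>1$, the null hypothesis adds that the marginal responses are $(s-1)$-Hölder.

## 3. OPTIMAL TESTS WITH A GENERATED INDEX

### 3.1. A Corrected Series Statistic

The construction uses small constants $\epsilon,\kappa>0$ and a large constant $C_1$. They depend only on $(d,\beta,s,M)$ and are chosen in the Appendix. Put
$$A\triangleq\Big(\frac{\log n}n\Big)^{\beta/(2\beta+d)},\quad L\triangleq\kappa\log n,\quad b\triangleq\frac AL,\quad \rho\triangleq n^{-2\beta/(4\beta+d)}+b^s,\quad J\triangleq\lfloor\log_2\rho^{-1/s}\rfloor .$$
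Thus $b\asymp b_n$ and $\rho\asymp\rho_n$.

A *block* is a fresh subsample with an independent Poisson size. Its mean size is $n/16$ unless stated otherwise.¹

For $e\in(0,1)$, let $\mathcal Q_e$ be the coarsest dyadic partition of $[0,1]^d$ whose side $h$ satisfies $h^\beta\le e$. It has $k(e)\asymp e^{-d/\beta}$ cubes. For a cube $Q$, let $p_Q$ be a Lebesgue-orthonormal basis of the polynomials of degree less than $\beta$ on $Q$.

Given a block of mean size $N$, call $Q$ *regular* if it contains at most $2MN/k(e)$ observations and the smallest eigenvalue of $N^{-1}\sum_ip_Q(X_i)p_Q(X_i)'$ is at least $1/(2M)$. The series estimator $\tilde\lambda_e$ is the least squares fit of $D$ on $p_Q(X)$ on regular cubes, and zero elsewhere.

**Step 1 (pilot).** Compute $\hat\lambda\triangleq\tilde\lambda_A$ from one block.

**Step 2 (correction).** Let $\bar q=\lceil\log_2L\rceil$ and $L_q=\lceil C_1L2^{-q}\rceil$. For each $0\le q\le\bar q$ and $1\le r\le L_q$, use a separate block of mean size $n/\log n$ to compute
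$$H_{0,r}\triangleq\tilde\lambda_A-\hat\lambda,\qquad H_{q,r}\triangleq\tilde\lambda_{2^{-q}A}-\tilde\lambda_{2^{1-q}A}\quad(q\ge1).$$
Define the random polynomial
$$\mathcal T_x(z)\triangleq\prod_{q=0}^{\bar q}\ \sum_{r=0}^{L_q}\frac{z^r}{r!}H_{q,1}(x)\cdots H_{q,r}(x). \tag{5}$$
Let $\partial$ denote differentiation. For a smooth function $F$ and a number $\bar d$, put
$$\Gamma_x(F;\bar d)\triangleq\Big[\big\{(1+(\bar d-\hat\lambda(x))\partial)\,\mathcal T_x(\partial)-\partial\,\mathcal T_x'(\partial)\big\}F\Big](\hat\lambda(x)). \tag{6}$$
In expectation, $\mathcal T_x(\partial)$ approximately shifts the argument of $F$ from $\hat\lambda(x)$ to within $O(b)$ of $\lambda(x)$. The remaining terms follow the tangent line from there to $\bar d$.

**Step 3 (residuals).** Extend each $g\in\mathcal G$ to a $2\pi$-periodic function in a fixed $C^s$ ball. By Jackson's theorem, we can choose real trigonometric polynomials $g_j$ of degree at most $2^j$ such that
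$$\|g_j\|_\infty\le C2^{-js},\qquad \Big\|g-\sum_{j=0}^Jg_j\Big\|_\infty\le C\rho. \tag{7}$$
Define
$$R_g\triangleq Y-\sum_{j=0}^J\Gamma_X(g_j;D^{(j)}),$$
where $D^{(j)}$ is chosen as follows.

- *Case I* ($4\beta<d$, or $s=1$, or $s>3/2$). Take $D^{(j)}=D$.
- *Case II* ($4\beta\ge d$ and $1<s\le3/2$). Put $e_j\triangleq b\wedge\rho2^{j(s-1-\epsilon)}$, and compute all the $\tilde\lambda_{e_j}$ from one further block. Take $D^{(j)}=\tilde\lambda_{e_j}(X)$ if the cube of $\mathcal Q_{e_j}$ containing $X$ is regular, and $D^{(j)}=D$ otherwise.²

**Step 4 (statistic).** Let $p$ stack the vectors $p_Q$, $Q\in\mathcal Q_\rho$. From a new block compute
$$V(g)\triangleq\frac{16}n\sum_ip(X_i)R_{g,i}.$$
Repeat Steps 2–4 with new blocks and the same pilot to obtain $\tilde V(g)$. The statistic is $T_n(g)\triangleq V(g)'\tilde V(g)$.

The first result says that $T_n(g)$ measures the lack of fit at the true index, uniformly over the links.

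**THEOREM 1.** *Suppose that Assumptions 1 and 2 hold. There are events $\mathcal E_n$, with probability tending to one uniformly in $\mathbf P$, and random variables $\Xi_n\ge0$ such that, for large $n$, $\mathbf E[\Xi_n1_{\mathcal E_n}]\le C\rho_n^2$ and, on $\mathcal E_n$,*
$$c\|m-g\circ\lambda\|_2^2-\Xi_n\le T_n(g)\le C\|m-g\circ\lambda\|_2^2+\Xi_n\quad\text{for all }g\in\mathcal G. \tag{8}$$
*The constants $c,C>0$ depend only on $(d,\beta,s,M)$.*

### 3.2. The Separation Rate for Index Sufficiency

**THEOREM 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) The separation rate is $\rho_n$. It is attained by rejecting when $\inf_{g\in\mathcal G}T_n(g)$ exceeds a large multiple of $\rho_n^2$. The rate is the same if the alternative in (3) is replaced by $\Delta_0(\mathbf P)\ge r$.*

*(ii) If the test may use the true $\lambda$, the separation rate is $n^{-2\beta/(4\beta+d)}$. The rates in (i) and (ii) therefore agree if and only if $s\ge s^*$.*

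*(iii) If $\beta\le1$, the rate in (i) is unchanged when it is known that $X$ is uniform and $\|\lambda-\lambda^*\|_\infty\le A$, where $\lambda^*(x)=(1+x_1)/4$.*

The statement about $\Delta_0$ shows that the difficulty does not come from deciding whether a link belongs to a particular Hölder ball. The hard alternatives are far from every measurable function of the index. Part (iii) shows, for $\beta\le1$, that it does not come from a weak first stage either.

The upper bound extends to a space $\mathcal A$ of transformations of the outcome. Suppose that each $\alpha\in\mathcal A$ takes values in $[0,1]$ and that $\mathbf E[\alpha(Y,D)|X=\cdot\,]\in C^\beta(M)$. The event and constants in Theorem 1 do not depend on $\alpha$. Under joint measurability, we may therefore minimize (8) over $g$ and integrate against any probability measure on $\mathcal A$. The resulting test detects root mean square violations over $\mathcal A$ of order $\rho_n$, with no entropy condition.

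### 3.3. The Separation Rate for Instrument Validity

In this section $Y$ and $D$ are binary, and $\Delta_{\rm IV}$ replaces $\Delta$ in (3).

**THEOREM 3.** *Suppose that Assumption 1(a) holds and that $\lambda,m_0,m_1\in C^\beta(M)$.*

*(i) Under Assumption 2, the separation rate is $\rho_n$. In particular, if $d\ge2$ and $\beta\le1$, the rate for testing model (4) without further restrictions is $b_n$.*

*(ii) If $d\ge2$ and $s=1<\beta$, the upper bound in the definition of the separation rate holds with $n^{-\beta/(2\beta+d)}$, and the lower bound holds with $b_n(\log n)^{1-\beta}$.*

For every $\beta$, then, testing model (4) has the same exponent as estimating the propensity score. Within the range of Assumption 2, the classical testing rate is recovered exactly when the marginal responses are assumed to have smoothness at least $d/(4\beta+d)$.

The last result covers designs in which $X$ identifies one of many judges or examiners. No smoothness is assumed.

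**THEOREM 4.** *Let $X$ take $K$ values, each with probability in $[1/(MK),M/K]$. Suppose that $K^{1+\eta}\le n\le K^{3-\eta}$ for a fixed $\eta>0$. The separation rate for testing model (4), that is, with $s=1$, is $\sqrt{K/(n\log K)}$.*

A chi-square test of a simple hypothesis about $K$ means detects violations of order $K^{1/4}/\sqrt n$. Theorem 4 shows that no test of (4) with uniformly correct size can do so uniformly over the alternatives. The same order $\sqrt{K/(n\log K)}$ appears in the estimation of a population of binomial parameters (Vinayak, Kong, Valiant, and Kakade, 2019).

## 4. CONCLUSION

Under Assumptions 1 and 2, the cost of estimating the conditioning variable in a test of index sufficiency is exactly the term $b_n^s$ in (2).

We have not determined the rate for $d=1$, for $s<1$, for $1<s<\beta$, or at the point excluded in Assumption 2. For $s=1<\beta$, Theorem 3(ii) leaves a logarithmic gap. When $\beta>1$, our lower bound $b_n^s$ uses a nearly flat index, and we do not know whether it persists if the gradient of $\lambda$ is bounded away from zero. Finally, the test requires the smoothness constants to be known and uses a conservative critical value. A data-driven version remains to be developed.

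## NOTES

1. The mean sizes add up to at most $7n/16$. If the blocks exhaust the sample, which has exponentially small probability, set $T_n\equiv0$. Poisson sizes make the data in disjoint cubes independent.

2. In Case II, the fine components of the link receive a smoothed version of $D$. This limits the noise that minimization over $g$ can exploit.

## APPENDIX: Mathematical Proofs

Throughout, $n$ is large and $a\triangleq\beta/d$. The constants $c,C$ may change between occurrences and do not depend on $n$ or $\mathbf P$. In an exponent $C\epsilon$ or $C\kappa$, the constant depends on neither $\epsilon$ nor $\kappa$. We choose $\epsilon$ first and $\kappa$ second.

Fix an even smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $0\le j\le J$ and $1\le l\le2^{j+2}$, put $v_{jl}\triangleq2\pi l/2^{j+2}$ and
$$\varphi_{jl}(v)\triangleq2^{-j-2}\sum_{\omega\in\mathbf Z}\chi(\omega/2^j)e^{\mathrm i\omega(v-v_{jl})},\qquad w_{jl}(x)\triangleq\big(1+2^j|\lambda(x)-v_{jl}|\big)^{-2},$$
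where distances are taken modulo $2\pi$. Let $\nu_j\triangleq2^{j(1+\epsilon)}$. Discrete Fourier inversion and direct summation give
$$g_j=\sum_lg_j(v_{jl})\varphi_{jl},\qquad \sum_lw_{jl}(x)\le C. \tag{A.1}$$

### A.1. Proofs of the Main Results

**Proof of Theorem 1.** We may draw the blocks from an infinite i.i.d. sequence. Let $\mathcal E_n$ be the event that they use at most $n$ observations and that $\|\hat\lambda-\lambda\|_\infty\le CA$. By Lemma A1, its probability tends to one uniformly. From now on we condition on a pilot satisfying this bound. Then $V$ and $\tilde V$ are i.i.d.

Write $k=k(\rho)$. Since $A^{2+1/a}=\log n/n$ and $s\ge\beta\ge2a$, the definitions give
$$2^Jb\le1,\qquad \sqrt k/n\le C\rho^2,\qquad 2^J/n\le\rho^2,\qquad b^2A^{1/a}\le C/n. \tag{A.2}$$
If $s>s^*$, the first inequality holds with a positive power of $n$ to spare. The same is true of the third if $s<s^*$ or $s>2a$. Assumption 2 excludes $s=s^*=2a$. Hence, for some $\eta_0>0$ depending only on $(d,\beta,s)$,
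$$2^Jb\,(2^J/n)^{1/2}\le\rho n^{-\eta_0}. \tag{A.3}$$

On a cube of $\mathcal Q_\rho$, the index varies by at most $C\rho^{1/(\beta\vee1)}\le C2^{-J}$. So $w_{jl}$ is constant there up to a fixed factor, and we write $w_{jl}(Q)$ for its supremum.

Let
$$V_{jl}\triangleq\frac{16}n\sum_ip(X_i)\Gamma_{X_i}(\varphi_{jl};D_i^{(j)}),\qquad \mu_{jl}\triangleq\mathbf EV_{jl},\qquad Z_{jl}\triangleq V_{jl}-\mu_{jl}.$$
We treat $(16/n)\sum_ip(X_i)Y_i$ as one more term $V_{00}$, with weight $w_{00}\equiv1$. By (7) and (A.1),
$$V(g)=\sum_{j,l}c_{jl}(g)V_{jl},\qquad |c_{jl}(g)|\le C2^{-js}.$$
Put $\mu(g)=\mathbf EV(g)$, $Z(g)=V(g)-\mu(g)$, and $\tilde Z(g)=\tilde V(g)-\mu(g)$. A subscript $Q$ selects the coordinates belonging to $Q$. In Case I set $e_j=0$ and $k_j=k$, and in Case II set $k_j=k(e_j)$. We prove four claims.

**(A)** For all $g\in\mathcal G$,
$$c\|m-g\circ\lambda\|_2-C\rho\le\|\mu(g)\|\le C\|m-g\circ\lambda\|_2+C\rho .$$

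**(B)** For every vector $\theta$ and every $Q\in\mathcal Q_\rho$,
$$\mathbf E(\theta'Z_{jl})^2\le\frac{C\nu_j^2}n\sum_Qw_{jl}(Q)^2\|\theta_Q\|^2,\qquad \mathbf E\|Z_{jl,Q}\|^2\le\frac{C\nu_j^2}n\Big(4^{-j}+\frac{k_j}k\Big)w_{jl}(Q)^2 .$$

**(C)** $\mathbf E\sup_g|Z(g)'\tilde Z(g)|\le C\rho^2$.

**(D)** $\mathbf E\sup_g\{|\mu(g)'Z(g)|-\|\mu(g)\|^2/4\}_+\le C\rho^2$.

We have $T_n=\|\mu\|^2+\mu'(Z+\tilde Z)+Z'\tilde Z$. By (C) and (D), $|T_n(g)-\|\mu(g)\|^2|$ is at most $\|\mu(g)\|^2/2$ plus a random variable that does not depend on $g$ and has mean $O(\rho^2)$. The theorem then follows from (A).

**Proof of (A).** Let $U_j(x)$ be the conditional mean of $D^{(j)}-\lambda(x)$ given $X=x$ and the block of Step 3. In Case I it is zero. In Case II it equals $\tilde\lambda_{e_j}(x)-\lambda(x)$ on regular cubes and zero elsewhere. In both cases, $U_j$ is independent of $\mathcal T$, and
$$|\mathbf EU_j|\le Ce_j,\qquad \mathbf EU_j^2+b^2\le\frac{Ck_j}n,\qquad \mathbf E[(D^{(j)}-\lambda(X))^2|X]\le\frac{Ck_j}k\le C. \tag{A.4}$$
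In Case I this follows from $\rho\le2b$ and $b^{2+1/a}\le C/n$. In Case II it follows from Lemma A1, because $\rho\le e_j\le b$, $k\le Cn$, and a cube is irregular with probability at most $Ck_j/n$.

Lemma A2 now gives
$$\big|\mathbf E[\Gamma_X(\varphi_{jl};D^{(j)})|X=x]-\varphi_{jl}(\lambda(x))\big|\le C(4^jb^2+2^je_j)\,w_{jl}(x). \tag{A.5}$$
Moreover,
$$\sum_{j\le J}2^{-js}(4^jb^2+2^je_j)\le C\rho. \tag{A.6}$$
Indeed, the terms in $b^2$ sum to at most $C2^{-Js}(2^Jb)^2$ if $s<2$, and to at most $Cb^2\log n=o(\rho)$ if $s\ge2$. The terms in $e_j$ sum to at most $\rho\sum_j2^{-j\epsilon}$.

Let $r_g=m-g\circ\lambda$. By (7), (A.1), (A.5), and (A.6), $\mathbf E[R_g|X]=r_g(X)+O(\rho)$ uniformly. By Bessel's inequality, $\mu(g)$ is within $C\rho$ of $\int p\,r_gf$, and the upper bound follows.

For the lower bound, note that $r_g$ lies in a fixed $C^\beta$ ball because $s\ge\beta\vee1$. Its Lebesgue projection $\bar r_g$ on the span of $p$ therefore satisfies $\|r_g-\bar r_g\|_2\le C\rho$. Thus
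$$C\|r_g\|_2\,\Big\|\int p\,r_gf\Big\|\ge\int\bar r_gr_gf\ge\|r_g\|_2^2-C\rho\|r_g\|_2 .\qquad\blacksquare$$

**Proof of (B).** The claim is immediate for $V_{00}$. For the other terms, let $F_0,F_1$ be as in Lemma A2 and put $\phi=\theta'p$. Condition on the blocks of Steps 2 and 3 and use the variance formula for a Poisson sum. This gives
$$\mathbf E(\theta'Z_{jl})^2=\frac{16}n\mathbf E\big[\phi(X)^2\Gamma_X(\varphi_{jl};D^{(j)})^2\big]+\operatorname{Var}\int\phi f\,(F_0+U_jF_1). \tag{A.7}$$
By Lemma A2, (A.4), and $b\le2^{-j}$,
$$\mathbf E\big[\Gamma_X(\varphi_{jl};D^{(j)})^2\big|X\big]\le C\nu_j^2\,(4^{-j}+k_j/k)\,w_{jl}(X)^2 .$$
So the first term of (A.7) satisfies both claimed bounds.

For the second term, write
$$F_0+U_jF_1=(F_0+F_1\mathbf EU_j)+F_1(U_j-\mathbf EU_j).$$
The first field is independent across the cubes of $\mathcal Q_A$ and has second moment at most $Cb^2\nu_j^2w_{jl}^2$. The second is present only in Case II. It is uncorrelated across the cubes of $\mathcal Q_{e_j}$ and has second moment at most $C(k_j/n)\nu_j^2w_{jl}^2$.

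If a field $G$ is uncorrelated across cubes of volume $\upsilon$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\int\phi fG\le C\upsilon\int\phi^2\,\mathbf EG^2 .$$
Taking $\upsilon\le A^{1/a}$ and $\upsilon=1/k_j$ and using (A.2) proves the first bound in (B).

If $\phi$ is a single basis function, its support has volume $1/k$, so the same inequality holds with $\upsilon=1/k$. Since $b^2\le Ck_j/n$, this proves the second bound. ■

**Proof of (C).** By symmetry it suffices to consider pairs of levels with $j'\le j$. Condition on $Z_{jl}$ and apply the two bounds in (B) in turn:
$$\mathbf E|Z_{jl}'\tilde Z_{j'l'}|\le\frac{C\nu_j\nu_{j'}}n\Big(2^{-j}+\sqrt{k_j/k}\Big)\Big\{\sum_Qw_{jl}(Q)^2w_{j'l'}(Q)^2\Big\}^{1/2}.$$

Group the cubes into at most $2^j+1$ *strips of level $j$*, according to the integer part of $2^j\lambda$ at their centers. On a strip $S$, both weights are constant up to a fixed factor. Let $k_S$ be the number of cubes in $S$. By (A.1), the square roots in braces, summed over $l$ and $l'$, total at most
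$$C\sum_S\sqrt{k_S}\le C\sqrt{2^jk}.$$
Also, $\sum_{j'\le j}2^{-j's}\nu_{j'}\le C2^{j\epsilon}$. Therefore
$$\mathbf E\sup_g|Z(g)'\tilde Z(g)|\le\frac{C\sqrt k}n+C\Sigma,\qquad \Sigma\triangleq\frac1n\sum_{j\le J}2^{j(3/2-s+2\epsilon)}\sqrt{k_j}. \tag{A.8}$$
By (A.2), it remains to show that $\Sigma\le C\rho^2$ for small $\epsilon$. There are three cases.

*First, $s>3/2$.* The sum is geometric, and $\Sigma\le C\sqrt k/n$.

*Second, $s\le3/2$ and $a<1/4$.* Here $k_j=k$. Since $\rho\ge b^s$,
$$\Sigma/\rho^2\le n^{C\epsilon-1}\rho^{-1-3/(2s)-1/(2a)}\le n^{C\epsilon-1}b^{-3-3/(4a)}.$$
This tends to zero, because $3+3/(4a)<2+1/a$ and $b^{-2-1/a}\le n^{1+\epsilon}$.

*Third, $s\le3/2$ and $a\ge1/4$.* Here
$$\sqrt{k_j}\le Cb^{-1/(2a)}+C\sqrt k\,2^{-j(s-1-\epsilon)/(2a)},$$
and the second term can be omitted if $s=1$. Since $b^{-1/(2a)}\le n^{1/2+\epsilon}b$, the first term contributes to $\Sigma$ at most
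$$n^{C\epsilon-1}2^{J(3/2-s)}b^{-1/(2a)}\le n^{C\epsilon}\rho\cdot2^Jb\,(2^J/n)^{1/2}=o(\rho^2), \tag{A.9}$$
by (A.3).

The second term gives a geometric sum. If $3/2-s-(s-1)/(2a)<0$, that sum is $O(\sqrt k/n)$. Otherwise it is at most
$$n^{C\epsilon-1}2^{J(3/2-s)}\sqrt k\,2^{-J(s-1)/(2a)} .$$
Since $\sqrt k\,2^{-J(s-1)/(2a)}\asymp2^{J/(2a)}\le b^{-1/(2a)}$, the bound (A.9) applies again. ■

**Proof of (D).** Put $\Theta\triangleq\sum_{j\le J}2^{-js}\nu_j$. It is bounded if $s>1$. If $s=1$, then $\Theta\le Cn^\epsilon$, and the third inequality in (A.2) has a power of $n$ to spare. In either case,
$$\Theta^22^J/n\le C\rho^2. \tag{A.10}$$

Let $S$ be a strip of level $J$, with volume $|S|$. For a fixed vector $\theta$ supported on the coordinates of $S$, claim (B), (A.1), and Minkowski's inequality give
$$\Big\{\mathbf E\sup_g(\theta'Z(g))^2\Big\}^{1/2}\le C\Theta\|\theta\|/\sqrt n. \tag{A.11}$$

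Let $\mathcal V_S$ be the span of $\int_Sp\,mf$ and $\int_Sp\,\lambda^rf$, $0\le r\le\lfloor s\rfloor$. Let $\Pi$ be the orthogonal projection on $\bigoplus_S\mathcal V_S$. Each $\mathcal V_S$ has bounded dimension, so (A.10) and (A.11) imply
$$\mathbf E\sup_g\|\Pi Z(g)\|^2\le C\rho^2. \tag{A.12}$$

Let $\theta_{jl,S}$ be the part of $(I-\Pi)\mu_{jl}$ supported on $S$. It vanishes for $V_{00}$. For the other terms, expand $\varphi_{jl}$ to degree $\lfloor s\rfloor$ on an interval of length $C2^{-J}$ containing $\lambda(S)$. By Lemma A2, (A.5), and Bessel's inequality,
$$\|\theta_{jl,S}\|\le C|S|^{1/2}\big\{2^{(j-J)(\lfloor s\rfloor+1)}+4^jb^2+2^je_j\big\}\sup_Sw_{jl}.$$
Hence, by (A.6),
$$\sum_{j,l}2^{-js}\|\theta_{jl,S}\|\le C\rho|S|^{1/2}.$$

Finally,
$$|\mu(g)'Z(g)|\le\tfrac14\|\mu(g)\|^2+\|\Pi Z(g)\|^2+C\sum_S\sum_{j,l}2^{-js}|\theta_{jl,S}'Z(g)| .$$
By (A.11), the expected supremum of the last term is at most
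$$C\rho\,\Theta n^{-1/2}\sum_S|S|^{1/2}\le C\rho\,\Theta(2^J/n)^{1/2}\le C\rho^2 .$$
Together with (A.12), this proves (D) and the theorem. ■

**Proof of Theorem 2.**

*Upper bounds.* Reject when $\inf_gT_n(g)>t\rho_n^2$. On $\mathcal E_n$, the infimum is at most $\Xi_n$ under the null hypothesis. It is at least $3t\rho_n^2-\Xi_n$ when $c\Delta(\mathbf P)^2\ge3t\rho_n^2$. By Markov's inequality, both error probabilities are at most $C/t+o(1)$. Since $\Delta_0\le\Delta$, this covers both versions of the alternative.

If $\lambda$ is known, take $\rho=n^{-2\beta/(4\beta+d)}$ and replace $\Gamma_x(F;\bar d)$ by $F(\lambda(x))$. Then the left side of (A.5) is zero, so (A) holds. Claim (B) holds with $\nu_j$ and $4^{-j}+k_j/k$ both replaced by one. The bound in (C) becomes
$$Cn^{-1}\sqrt k\sum_j2^{j(1/2-s)}\le C\rho^2 .$$
In (D), $\Theta$ is bounded and $2^J/n\le\rho^2$. This proves the upper bound in (ii).

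*A family of distributions.* Let $\mathbf P_{\lambda,\zeta}$ be the law under which $X$ is uniform, $D$ and $Y$ are binary, and
$$\mathbf P\{D=1,Y=y|X\}=\frac{\lambda(X)}2+(2y-1)\zeta(X),\qquad \mathbf P\{D=0,Y=y|X\}=\frac{1-\lambda(X)}2 .$$
Then $m=1/2+\zeta$. Let $\psi(x)=\exp\{1-(1-9\|x\|^2)^{-1}\}$ for $\|x\|<1/3$, and $\psi(x)=0$ otherwise. For a cube $Q$ with center $x_Q$ and side $h$, put $\psi_Q(x)=\psi((x-x_Q)/h)$.

*The lower bound $n^{-2\beta/(4\beta+d)}$.* This is Ingster's argument. Take $\lambda=\lambda^*$ and a dyadic partition with $h\asymp n^{-2/(4\beta+d)}$. With independent random signs $\sigma_Q$, let
$$\zeta=c_0h^{\beta+1}\sum_Q\sigma_Q\,\partial\psi_Q/\partial x_2 .$$
Assumption 1 holds for small $c_0$. Since $\mathbf E[\zeta(X)|X_1]=0$, we have $\Delta_0=\|\zeta\|_2\asymp c_0h^\beta$.

Let $\zeta'$ be an independent copy of $\zeta$. The chi-square divergence of the mixture from the null law $\mathbf P_{\lambda^*,0}^{\,n}$ is
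$$\mathbf E\Big(1+4\int\zeta\zeta'/\lambda^*\Big)^n-1\le\exp(Cc_0^4n^2h^{4\beta+d})-1 .$$
Here we used $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$. The right side is arbitrarily small for small $c_0$. The index is fixed, so this bound applies to all three parts of the theorem.

*The lower bound $b_n^s$.* Let $\ell=\lceil\log n\rceil$ and $\tau=e^3(3\ell+4)$. For small constants $c_0,c_1>0$, define
$$\gamma(v)\triangleq c_1(v/\tau)^s\cos(\tau\log v)\quad(v>0),\qquad \gamma(v)\triangleq0\quad(v\le0).$$
Let $\varpi$ be the density of a sum of $\ell+2$ independent uniform variables on $[-1/(\ell+2),0]$. This is the standard convolution cutoff (Hörmander, 1983, Sect. 1.3). Each convolution factor has total variation $2\ell+4$, so
$$\int|\varpi^{(r)}|\le(2\ell+4)^r,\qquad r\le\ell. \tag{A.13}$$

Use the partition $\mathcal Q_A$, with side $h$. Draw $u_Q$ independently from $\varpi$, and on $Q$ set
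$$\lambda=\tfrac12+c_0Ae^{u_Q}\psi_Q,\qquad \zeta=\sigma_Q\,\gamma(\lambda-\tfrac12).$$
Under the first prior, every $\sigma_Q$ equals one. Under the second, the $\sigma_Q$ are independent random signs. We prove three claims.

**(E)** Both priors are supported on laws satisfying Assumption 1, and the first is supported on the null hypothesis.

**(F)** Under the second prior, $\Delta_0\ge cb_n^s$ with probability tending to one.

**(G)** For a Poisson sample of mean size $2n$, the total variation distance between the two mixtures tends to zero.

Any test can be applied to the first $n$ observations of the Poisson sample, which exist with probability tending to one. So (E)–(G) imply that its two error probabilities sum to at least $1-o(1)$ at separation $cb_n^s$. With the preceding bounds, this proves (i) and (ii).

**Proof of (E).** For each $r\ge0$ and $v>0$,
$$|\gamma^{(r)}(v)|\le C_rc_1(v/\tau)^{s-r}.$$
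Take $r=\lceil s\rceil-1$ and $v>v'\ge0$. If $v-v'\ge v/\tau$, apply this bound at both points. Otherwise $v'\ge v/2$, and we integrate the bound of order $r+1$. In both cases,
$$|\gamma^{(r)}(v)-\gamma^{(r)}(v')|\le Cc_1|v-v'|^{s-r}.$$
So $1/2+\gamma(\cdot-1/2)\in\mathcal G$ for small $c_1$.

Since $h^\beta\asymp A$, we have $\lambda\in C^\beta(M)$ for small $c_0$. On $Q$,
$$\zeta=\sigma_Qc_1\tau^{-s}\operatorname{Re}\big\{(c_0Ae^{u_Q})^{s+\mathrm i\tau}\psi_Q^{s+\mathrm i\tau}\big\}.$$
The function $\psi^{s+\mathrm i\tau}$ is smooth and compactly supported, and its derivatives of order $r$ are $O(\tau^r)$. Hence
$$\|\zeta\|_{C^\beta}\le Cc_1(A/\tau)^s(\tau/h)^\beta\le Cc_1A^{s-1}\tau^{\beta-s}. \tag{A.14}$$
This is at most $Cc_1$ because $s\ge\beta\vee1$. ■

**Proof of (F).** Let $I=[c_0A/20,c_0A/6]$. Conditionally on $X\in Q$, the law of $\psi_Q(X)$ has a density bounded below on $[1/20,1/2]$. So for every $u_Q\in[-1,0]$, the conditional law of $\lambda(X)-1/2$ dominates a fixed multiple of the uniform law on $I$.

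Pair the cubes along the $x_2$ direction. If a pair $Q,Q'$ has opposite signs, then for every measurable $G$,
$$\int_{Q\cup Q'}\{\zeta-G(\lambda-\tfrac12)\}^2\ge\frac{ch^d}{|I|}\int_I\{(\gamma-G)^2+(\gamma+G)^2\}\ge\frac{ch^d}{|I|}\int_I\gamma^2\ge ch^d(A/\tau)^{2s}.$$
The last step holds because $\cos^2(\tau\log v)$ has average $1/2+o(1)$ on $I$. With probability tending to one, at least a quarter of the pairs have opposite signs. Since $A/\tau\asymp b_n$, the claim follows. ■

**Proof of (G).** Under both mixtures, the data in different cubes are independent. Fix $Q$. Treat the phase as a separate parameter $\omega$ by putting
$$\xi_u=c_0Ae^u\psi_Q,\qquad \zeta_{u,\omega}=c_1(c_0A\psi_Q/\tau)^se^{su}\cos\{\omega+\tau\log(c_0A\psi_Q)\}.$$
The likelihood ratio of the data in $Q$, relative to $\mathbf P_{1/2,0}$, is
$$\mathcal L(u,\omega)=\prod_{X_i\in Q}\big\{1+2(2D_i-1)\xi_u(X_i)+4D_i(2Y_i-1)\zeta_{u,\omega}(X_i)\big\}.$$
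The sign $\sigma_Q=1$ corresponds to $\omega=\tau u$, and $\sigma_Q=-1$ to $\omega=\tau u+\pi$.

Let $\|\cdot\|_*$ be the $\mathcal L_2$ norm under the reference Poisson law. As a function with values in this space, $\mathcal L$ is entire in both arguments. For complex $|u|\le2$, real $\omega$, and small $c_0$,
$$\|\mathcal L(u,\omega)\|_*^2=\exp\Big\{2n\int_Q(4|\xi_u|^2+8|\zeta_{u,\omega}|^2)\Big\}\le\exp(Cc_0^2nh^dA^2)\le n, \tag{A.15}$$
because $nh^dA^2\le\log n$.

Expand $\mathcal L(u,\omega)=\sum_{t\in\mathbf Z}\mathcal L_t(u)e^{\mathrm it\omega}$. By (A.15) and Cauchy's estimate, $\|\mathcal L_t^{(r)}(u)\|_*\le r!\sqrt n$ on $[-1,0]$. The difference between the two mixture likelihood ratios on $Q$ is
$$\sum_{t\text{ odd}}\int\mathcal L_t(u)\varpi(u)e^{\mathrm it\tau u}\,du .$$
Integrate by parts $\ell$ times. By Leibniz's rule and (A.13), the norm of the difference is at most
$$\sum_{t\text{ odd}}\sqrt n\,\Big(\frac{3\ell+4}{|t|\tau}\Big)^\ell\le Cn^{-5/2}.$$
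This bounds the total variation distance on one cube. Summing over the $O(n)$ cubes proves (G). ■

*Proof of (iii).* Only the lower bound $b_n^s$ needs to be modified. Since $\beta\le1$, we have $h\le A$, so $\bar h\triangleq h\lceil A/h\rceil$ lies in $[A,2A]$.

Let $\lambda^0$ be the continuous function of $x_1$ that starts at $1/4$ and has slopes $0$ and $1/2$ alternately on intervals of length $\bar h$. Its flat levels are $v_i=1/4+i\bar h/2$, and $\|\lambda^0-\lambda^*\|_\infty\le A/2$.

Add $c_0Ae^{u_Q}\psi_Q$ to $\lambda^0$ on the cubes in the flat slabs only, with $c_0\le1/8$. Put $\zeta=\sigma_Q\bar\gamma(\lambda)$, where
$$\bar\gamma(v)=\sum_i\gamma(v-v_i)\,\chi\{8(v-v_i)/\bar h\}$$
and $\sigma_Q=1$ outside the flat slabs.

The summands have disjoint supports and obey the derivative bounds in (E), so $1/2+\bar\gamma\in\mathcal G$. The function $\bar\gamma$ has Lipschitz constant at most $Cc_1$, and signs change only where $\zeta=0$. Hence $m\in C^\beta(M)$.

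On each perturbed cube the cutoff equals one. So (F) and (G) apply with $v_i$ in place of $1/2$, which changes only the constants. These cubes have total volume $1/2+o(1)$, and the two mixtures agree on the other cubes. ■

**Proof of Theorem 3.** (i) Apply Theorem 1 to the responses $YD$ and $Y(1-D)$. Minimize the two statistics over $\mathcal G_1$ and $\mathcal G_0$, respectively, and reject when their sum is large. The upper bound follows as in Theorem 2.

For the lower bound, note that under $\mathbf P_{\lambda,\zeta}$ we have $m_1=\lambda/2+\zeta$ and $m_0=(1-\lambda)/2$. The null laws used above therefore have the links
$$g_1(v)=v/2\ \text{ or }\ v/2+\gamma(v-1/2),\qquad g_0(v)=(1-v)/2 .$$
For small $c_1$ these belong to $\mathcal G_1$ and $\mathcal G_0$. For the alternatives, $\Delta_{\rm IV}\ge\Delta_0$. So both lower bounds carry over.

(ii) Multiply $\gamma$ by $\tau^{1-\beta}$. The bound in (A.14) is then at most $Cc_1$, and (G) still holds. The distance in (F) becomes $cb_n(\log n)^{1-\beta}$.

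For the upper bound, use Lemma A1 with $e=n^{-\beta/(2\beta+d)}$ and clip the fits to $[0,1]$. This estimates $\lambda,m_0,m_1$ with mean squared $\mathcal L_2$ error $O(e^2)$. Compute $\Delta_{\rm IV}$ with Lebesgue measure in place of $\mathbf P_X$, which changes it by at most a constant factor. All links in $\mathcal G_0\cup\mathcal G_1$ are 1-Lipschitz, so this functional is Lipschitz in $(\lambda,m_0,m_1)$. Rejecting when its plug-in estimate exceeds $Ce$ gives the result. ■

**Proof of Theorem 4.** Identify the values of $X$ with $K$ cells of volume $1/K$. Put $A=\sqrt{K\log n/n}$, so that $b=A/L\asymp\sqrt{K/(n\log K)}$.

*Upper bound.* In Section 3.1, let every partition consist of these cells, with constant fits. Take $\bar q=0$, $\rho=b$, and Case I.

Lemma A1 holds with no approximation error. Since $n\ge K^{1+\eta}$, irregular cells have probability smaller than any power of $1/n$, and $b$ is polynomially small. So Lemma A2 holds as well.

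Claims (A) and (B) hold with $k_j=k=K$, because $b^2\le CK/n$ and every function of $X$ lies in the span of $p$. The bounds obtained in (C) and (D) total at most
$$n^{C\epsilon}\Big\{\frac{\sqrt{K/b}}n+\frac1{bn}+\frac b{\sqrt{bn}}\Big\}\le n^{C\epsilon}b^2(Kb)^{-1/2}.$$
This is $o(b^2)$ for small $\epsilon$, because $n\le K^{3-\eta}$ implies $Kb\ge K^{\eta/3}$. Thus (8) holds with $\mathbf E[\Xi_n1_{\mathcal E_n}]\le Cb^2$, and we conclude as in Theorem 3(i).

*Lower bound.* Use the two priors of Theorem 2 with $s=1$ and $\psi_Q\equiv1$. The first is supported on model (4). Claim (G) holds because $nA^2/K=\log n$.

To replace (F), divide $[-1,0]$ into $\lceil\sqrt K\rceil$ equal intervals, and pair cells whose $u_Q$ fall in the same interval. At most $\lceil\sqrt K\rceil$ cells remain unpaired. Within a pair, the values of $\lambda$ differ by at most $A/\sqrt K=o(b)$. If the signs are opposite, then uniformly over $g\in\mathcal G_1$, the two values of $m_1-g\circ\lambda$ differ by at least $2|\gamma(\lambda-1/2)|-o(b)$.

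By (A.13), the Fourier transform of $\varpi$ at $2\tau$ tends to zero. So the squared cosine in $\gamma$ has mean $1/2+o(1)$. Hence, with probability tending to one, the average of $\gamma(\lambda-1/2)^2$ over the cells is at least $cb^2$. Each term is $O(b^2)$, and the signs are independent of the pairing. Chebyshev's inequality now gives $\Delta_{\rm IV}\ge cb$ with probability tending to one. ■

### A.2. Auxiliary Results

**LEMMA A1.** *Suppose that Assumption 1 holds, and compute $\tilde\lambda_e$ from a block of mean size $N$.*

*(i) Each cube is irregular with probability at most $C\exp\{-cN/k(e)\}$.*

*(ii) Given the regressors, at any point of a regular cube, $\tilde\lambda_e$ has bias at most $Ce$ and variance at most $Ck(e)/N$.*

*(iii) The pilot satisfies $\|\hat\lambda-\lambda\|_\infty\le CA$ with probability tending to one, uniformly in $\mathbf P$.*

**Proof.** Write $k=k(e)$, and note that $\|p_Q\|^2\le Ck$. The entries of the Gram matrix of $Q$ are Poisson sums whose jumps and variances are at most $Ck/N$. The mean of the matrix has smallest eigenvalue at least $1/M$. Bernstein's inequality, applied to these finitely many entries and to the count, gives (i).

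On a regular cube, the fit at $x$ is $\sum_i\omega_i(x)D_i$. The weights depend only on the regressors and reproduce polynomials of degree less than $\beta$. The eigenvalue bound gives $\sum_i\omega_i^2\le Ck/N$, and the bound on the count then gives $\sum_i|\omega_i|\le C$. Taylor's theorem proves (ii).

For (iii), all cubes are regular with probability tending to one. Each fitted coefficient is then a weighted sum of the $D_i$, with squared weights summing to $O(1/n)$. By Hoeffding's inequality and a union bound, the stochastic error is uniformly at most $C\sqrt{k(A)\log n/n}\le CA$ with probability tending to one. ■

**LEMMA A2.** *Suppose that Assumption 1 holds, and condition on a pilot with $\|\hat\lambda-\lambda\|_\infty\le CA$. Given $\epsilon\in(0,1)$, the constants $C_1$ and $\kappa$ can be chosen so that, for all $j\le J$, $l$, $x$, and $\bar d$,*
$$\Gamma_x(\varphi_{jl};\bar d)=\varphi_{jl}(\lambda(x))+F_0(x)+(\bar d-\lambda(x))F_1(x).$$
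*The fields $(F_0,F_1)$ depend on $(j,l)$ but not on $\bar d$. They are independent across the cubes of $\mathcal Q_A$ and satisfy*
$$|\mathbf EF_0|\le C4^jb^2w_{jl},\qquad |\mathbf EF_1|\le C2^jw_{jl},\qquad \mathbf EF_0^2\le Cb^2\nu_j^2w_{jl}^2,\qquad \mathbf EF_1^2\le C\nu_j^2w_{jl}^2 .$$
*Moreover, $|\varphi_{jl}^{(r)}(v)|\le C_r2^{jr}(1+2^j|v-v_{jl}|)^{-2}$ for each $r\ge0$.*

**Proof.** Fix $x$ and omit it from the notation. Put $\delta_q=\mathbf EH_{q,r}$. In Step 2, a cube is irregular with probability smaller than any power of $1/n$. Also, $k(2^{-q}A)\log n/n\asymp A^22^{q/a}$. So Lemma A1 and telescoping give
$$|\delta_q|\le C_2A2^{-q},\qquad (\mathbf EH_{q,r}^2)^{1/2}\le C_2A2^{q/(2a)},\qquad \Big|\hat\lambda+\sum_q\delta_q-\lambda\Big|\le C_2b, \tag{A.16}$$
where $C_2\ge1$ does not depend on $\kappa$ or $C_1$.

Take $C_1=80C_2$. Then
$$2^{\bar q-q}\le L_q\le2C_1L2^{-q}.$$
In particular, the blocks of Step 2 have total mean size at most $n/16$ if $\kappa\le1/(64C_1)$. Define
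$$\Psi(z)\triangleq e^{z(\hat\lambda-\lambda)}\mathcal T(z),\qquad \Psi_0(z)\triangleq\Psi(z)-z\Psi'(z).$$

*The mean of $\Psi$.* Let $P_r(y)=\sum_{t\le r}y^t/t!$. The derivative of $e^{-y}P_r(y)$ is $-e^{-y}y^r/r!$. Hence, for complex $y$ with $|y|\le r/10$,
$$|e^{-y}P_r(y)-1|\le\frac{e^{|y|}|y|^{r+1}}{(r+1)!}\le2^{-r}.$$
If $|z|\le8/b$, then $|z\delta_q|\le L_q/10$. Independence of the blocks and (A.16) therefore give
$$|\mathbf E\Psi(z)|=\Big|e^{z(\hat\lambda+\sum_q\delta_q-\lambda)}\prod_qe^{-z\delta_q}P_{L_q}(z\delta_q)\Big|\le e^{8C_2}\prod_q(1+2^{-L_q})\le C. \tag{A.17}$$

*The second moment of $\Psi$.* On the same disk,
$$|z|(\mathbf EH_{q,r}^2)^{1/2}\le L_q2^{q(1+1/(2a))}.$$
By Minkowski's inequality, the $q$th factor of (5) has root mean square at most $e^{L_q}2^{qL_q(1+1/(2a))}$. The factors are independent, $\sum_q(1+q)L_q\le CL$, and $|z(\hat\lambda-\lambda)|\le CL$. Thus, for small $\kappa$,
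$$(\mathbf E|\Psi(z)|^2)^{1/2}\le e^{CL}=n^{C\kappa}\le b^{-\epsilon}. \tag{A.18}$$

*Smaller disks.* By Cauchy's formula, (A.17) and (A.18) hold up to a constant for $\Psi_0$ on $|z|\le4/b$. At the origin, $\Psi-1$ vanishes and $\Psi_0-1$ vanishes to second order. Apply the Schwarz lemma to the means and to the $\mathcal L_2$-valued functions. Since $2^jb\le1$, we have $2^jb^{1-\epsilon}\le2^{j\epsilon}$. So for $|z|\le2^{j+2}$,
$$|\mathbf E\Psi_0(z)-1|\le C4^jb^2,\qquad \mathbf E|\Psi_0(z)-1|^2\le Cb^2\nu_j^2,\qquad \mathbf E|z\Psi(z)|^2\le C\nu_j^2. \tag{A.19}$$

*Passing to $\varphi_{jl}$.* For $F(v)=e^{zv}$, substitution in (6) gives
$$\Gamma(F;\bar d)=e^{z\lambda}\{\Psi_0(z)+(\bar d-\lambda)z\Psi(z)\}.$$
By linearity, the stated decomposition holds with
$$F_0=[(\Psi_0(\partial)-1)\varphi_{jl}](\lambda),\qquad F_1=[\partial\Psi(\partial)\varphi_{jl}](\lambda).$$
Given the pilot, these depend only on the observations of Step 2 in the cube of $\mathcal Q_A$ containing $x$. This proves the independence.

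For any entire function $G$, let $[G]_j$ be the average of $|G|$ on the circle $|z|=2^{j+2}$. By Cauchy's formula, the function $\omega\mapsto\chi(\omega)G(\mathrm i2^j\omega)$ and its first two derivatives are bounded by $C[G]_j$. Two integrations by parts and Poisson summation then give
$$|[G(\partial)\varphi_{jl}](v)|\le C[G]_j\,(1+2^j|v-v_{jl}|)^{-2}.$$
Taking $G(z)=z^r$ proves the last assertion of the lemma. Taking $G=\Psi_0-1$, $G(z)=z\Psi(z)$, and their means, and using (A.17) and (A.19), proves the four remaining bounds. ■
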